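\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Sub-Goal Trees -- a One-Induction Proof of a Tight Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goal-based reinforcement learning (RL) asks for a low-cost trajectory between any two states. A \emph{sub-goal tree} (SGT) builds one by choosing a midpoint and recursing on both halves. The main guarantee for this method, due to Jurgenson, Avner, Groshev and Tamar, says that its dynamic program finds shortest paths in an $N$-node graph, and that an error of $\epsilon$ in each update raises the cost of the resulting trajectory by at most $4N\log_2(N)\epsilon$. We prove the whole guarantee by a single induction with a two-line inductive step. The shorter proof also gives a stronger bound, $4(N-1)\epsilon$, which we show is attained. Finally, we give a short derivation of the accompanying policy gradient theorem.
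\end{abstract}

\section{Introduction}

An agent that must travel from arbitrary starts to arbitrary goals faces an all-pairs shortest path (APSP) problem. \citet{jurgenson2020} based an RL framework on this view. Their dynamic programming (DP) update doubles the horizon at every iteration, and a trajectory is read off the value functions by recursive bisection. Their main theoretical result is a bound on the cost of this trajectory when the updates are inexact. It is developed in their Theorem~1 and Propositions~1 and~2, and we prove all three statements.

The original proof has four stages. One induction establishes the exact DP equation. A second uses monotonicity of the DP operator, and its behavior under constant shifts, to bound the distance between approximate and exact values. That distance is then converted into a bound on the loss from one sub-goal. Lastly, the losses are summed over the tree.

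Our proof compares the approximate values \emph{directly with costs of trajectories}. Up to a small slack, the approximate value is a lower bound on the cost of every trajectory, and an upper bound on the cost of a greedy one. Both facts pass at once from two halves to the whole. The exact value functions never enter the induction, and the DP equation, the value bound and the trajectory bound are all read off at the end. The logarithmic factor disappears as well.

Finally, we treat the other theorem of \citet{jurgenson2020}, the policy gradient formula, by differentiating along one branch of the tree at a time. All our proofs are self-contained.

\section{Related work}

The exact DP equation is the textbook method of min-plus repeated squaring \citep[Section~25.1]{cormen2009}. Taken alone it already has a very short proof, and our simplification concerns the guarantee under approximation. Later divide-and-conquer methods \citep{park2025,jeon2026,chowdhury2026} come with analyses of recursion depth or of the fixed point of an exact update. In contrast, we study the cost of the trajectory extracted from inexact values. The original proof is the only earlier one we know for this bound.

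For the Bellman equation, comparing the approximate iterates with the value of their own non-stationary greedy policy is a known way to save a factor of the horizon. It appears in \citet[Lemma~1]{scherrer2012}, who credit \citet{kakade2003} as their inspiration, and recently in \citet[Theorem~5.6]{yu2026} for optimal stopping. This is the closest earlier idea, and our bound for greedy trajectories is its analogue on a tree. We pair it with a bound for arbitrary trajectories, so that neither the exact DP equation nor a separate error propagation result is needed as input.

Our policy gradient proof uses the likelihood-ratio identity \citep{williams1992}. Applying it separately to each cost term, with only the decisions that influence that term, is also a known device; see \citet{baxter2001} and, for general computation graphs, \citet{schulman2015}. In that part we only specialize their idea to SGTs, and claim no new technique.

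\section{Problem Formulation and Notation}\label{sec:notation}

Let $S$ be a set of $N$ states and $c:S^2\to\mathbb{R}\cup\{\infty\}$ a cost function with $c(s,s)=0$ and no negative cycles. Missing edges have cost $\infty$. A trajectory $\tau=s_0,\dots,s_H$ may repeat states, and its cost is $c_\tau=\sum_{t=0}^{H-1}c(s_t,s_{t+1})$. We say that it has \emph{depth} $k$ if $H=2^k$. For $k\ge1$, its \emph{midpoint} $s_{H/2}$ splits it into two \emph{halves} of depth $k-1$, whose costs add up to $c_\tau$.

Write $V^*(s,g)$ for the least cost of a trajectory from $s$ to $g$, and $V_k(s,g)$ for the least cost using at most $2^k$ steps. Staying in place is free, so
\begin{equation}\label{eq:value}
V_k(s,g)=\min\{c_\tau:\ \tau\text{ is a depth-$k$ trajectory from $s$ to $g$}\}.
\end{equation}
In particular, $V_0=c$. Deleting cycles does not increase cost and leaves fewer than $N$ steps. Hence $V_k(s,s)=0$, and $V_k=V^*$ whenever $2^k\ge N$.

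\textbf{Notation:} For $U,W:S^2\to\mathbb{R}\cup\{\infty\}$, the statement $\|U-W\|_\infty\le\epsilon$ means that $U\le W+\epsilon$ and $W\le U+\epsilon$ pointwise. Infinite quantities are never subtracted below.

\section{Approximate Dynamic Programming}

We first state the guarantee, and then ask whether it can be improved. The proofs are in Appendix~\ref{app:dp}.

\subsection{The Sub-Goal Tree Guarantee}

The SGT operator is
\[
(TU)(s,g)=\min_{m\in S}\{U(s,m)+U(m,g)\}.
\]
An \emph{$\epsilon$-approximate sequence} consists of functions $\hat V_0,\dots,\hat V_D$ with
\begin{equation}\label{eq:error}
\|\hat V_0-c\|_\infty\le\epsilon,\qquad
\|\hat V_k-T\hat V_{k-1}\|_\infty\le\epsilon\quad(1\le k\le D).
\end{equation}
Every depth-$0$ trajectory is called \textbf{greedy}. For $1\le k\le D$, a depth-$k$ trajectory from $s$ to $g$ is greedy if its midpoint attains the minimum in $(T\hat V_{k-1})(s,g)$ and both halves are greedy. Greedy trajectories exist for all $s,g$, and ties may be broken arbitrarily.

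\begin{theorem}\label{thm:main}
Let $\hat V_0,\dots,\hat V_D$ satisfy \eqref{eq:error}.
\begin{enumerate}
\item[(a)] The exact values satisfy $V_k=TV_{k-1}$ for every $k\ge1$.
\item[(b)] For $0\le k\le D$, we have $\|\hat V_k-V_k\|_\infty\le(2^{k+1}-1)\epsilon$.
\item[(c)] For $0\le k\le D$, every greedy depth-$k$ trajectory $\gamma$ from $s$ to $g$ satisfies
\[
c_\gamma\le V_k(s,g)+4(2^k-1)\epsilon.
\]
\end{enumerate}
\end{theorem}

Part (a), together with the facts following \eqref{eq:value}, is Theorem~1 of \citet{jurgenson2020}. For their two propositions take $N=2^D$, as they do.\footnote{For other $N$, take $D=\lceil\log_2N\rceil$ and replace $N$ by $2^D$ in \eqref{eq:final}.} Then $V_D=V^*$, and parts (b) and (c) read
\begin{equation}\label{eq:final}
\|\hat V_D-V^*\|_\infty\le(2N-1)\epsilon,\qquad
c_\gamma\le V^*(s,g)+4(N-1)\epsilon.
\end{equation}
The first inequality is their Proposition~1. The second implies their Proposition~2, which has $4N\log_2(N)\epsilon$ in place of $4(N-1)\epsilon$.

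\paragraph{Where did the logarithm go?}
The original argument charges $2^{k+2}\epsilon$ to each of the $N/2^k$ segments of depth $k$, so every level of the tree contributes $4N\epsilon$. This charge covers all the errors accumulated below the segment, and each error is therefore paid for again at every ancestor. Our induction charges each segment only for its own error $\epsilon$. The tree has just $2N-1$ segments.

\subsection{Tightness and the Sequential Approach}

Neither constant in \eqref{eq:final} can be lowered.

\begin{proposition}\label{prop:tight}
For every $N=2^D\ge2$ and $\epsilon>0$, there are an $N$-node graph with non-negative costs, an $\epsilon$-approximate sequence, and a greedy depth-$D$ trajectory for which both bounds in \eqref{eq:final} hold with equality.
\end{proposition}

It is tempting to contrast \eqref{eq:final} with the quadratic bound that \citet{jurgenson2020} give for sequential prediction. However, the same induction recovers the known linear bound there too. Let $(BU)(s,g)=\min_m\{c(s,m)+U(m,g)\}$ be the Bellman operator.

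\begin{proposition}\label{prop:seq}
Suppose $\|U_1-c\|_\infty\le\epsilon$ and $\|U_h-BU_{h-1}\|_\infty\le\epsilon$ for $2\le h\le N$. Let $\gamma$ be an $N$-step trajectory from $s$ to $g$ which, from any state $x$ with $h\ge2$ steps left, moves to a minimizer in $(BU_{h-1})(x,g)$. Then $c_\gamma\le V^*(s,g)+2N\epsilon$.
\end{proposition}

Thus the quadratic upper bound in their Proposition~4 is valid but not tight under its hypotheses, contrary to their Proposition~5.\footnote{In their example, a greedy step with cost of order $N\epsilon$ joins two states whose estimates are both zero. The error of that single update is then of order $N\epsilon$, whereas the hypothesis allows only $\epsilon$.} In this error model both approaches lose $O(N\epsilon)$. SGTs keep their advantage of needing only $O(\log N)$ value functions and $O(\log N)$ parallel prediction rounds.

\section{Sub-Goal Tree Policy Gradient}

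We now let a stochastic policy $\pi_\theta(m\mid s,g)$ choose the midpoints. Fix $H=2^D$. The \emph{nodes} of the tree are the intervals $v=[(i-1)2^d,\,i2^d]$ with $1\le d\le D$ and $1\le i\le2^{D-d}$. Let $s_v,m_v,g_v$ be the states at the left end, middle and right end of $v$, and let $C_v$ be the cost of the trajectory over $v$.

To sample $\tau$, draw $(s_0,s_H)$ from a fixed distribution $\rho_0$. Then, from the root downwards, draw $m_v\sim\pi_\theta(\cdot\mid s_v,g_v)$ with fresh randomness at each node. Denote the law of $\tau$ by $p_\theta$, and set
\[
J(\theta)=\mathbb{E}[c_\tau],\qquad Z_v=\nabla_\theta\log\pi_\theta(m_v\mid s_v,g_v).
\]
We assume that costs are finite and that $\pi_\theta$ is differentiable on an open set of parameters. For finite $S$ nothing more is needed. For infinite or continuous $S$ we make the usual assumption, tacit in the original, that the expectations involved exist and may be differentiated under the sum or integral sign. The following is Theorem~2 of \citet{jurgenson2020}.

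\begin{theorem}\label{thm:pg}
For any fixed baseline functions $b_v:S^2\to\mathbb{R}$,
\[
\nabla_\theta J(\theta)
=\mathbb{E}\big[c_\tau\nabla_\theta\log p_\theta(\tau)\big]
=\mathbb{E}\Big[\sum_v C_vZ_v\Big]
=\mathbb{E}\Big[\sum_v\big(C_v-b_v(s_v,g_v)\big)Z_v\Big].
\]
\end{theorem}

The original derivation multiplies every $Z_v$ by the total cost, and then removes the costs outside $v$ by a conditioning argument. In the proof in Appendix~\ref{app:pg}, those terms never arise.

\section{Conclusion}

One induction on trajectories yields the SGT equation, its value error bound, and a tight bound on the cost of greedy trajectories. Two questions remain: (1) what replaces $4(N-1)\epsilon$ when the update errors are small only on average over a data distribution? (2) is there a natural error model in which trees are provably more accurate than sequential prediction?

\appendix

\section{Proofs}\label{app:dp}

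\textbf{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $e_k=(2^{k+1}-1)\epsilon$, so that $e_0=\epsilon$ and $e_k=2e_{k-1}+\epsilon$. We claim that for all $s,g$ and all depth-$k$ trajectories $\tau,\gamma$ from $s$ to $g$, with $\gamma$ greedy,
\begin{equation}\label{eq:claim}
c_\tau\ge\hat V_k(s,g)-e_k,\qquad c_\gamma\le\hat V_k(s,g)+e_k.
\end{equation}
For $k=0$ both trajectories are the edge $s\to g$, and the claim is the first condition in \eqref{eq:error}. For $k\ge1$, let $m$ and $m'$ be the midpoints of $\tau$ and $\gamma$. Then
\begin{alignat}{2}
c_\tau&\ge\hat V_{k-1}(s,m)+\hat V_{k-1}(m,g)-2e_{k-1}
&&\ge(T\hat V_{k-1})(s,g)-2e_{k-1}\ge\hat V_k(s,g)-e_k,\label{eq:lower}\\
c_\gamma&\le\hat V_{k-1}(s,m')+\hat V_{k-1}(m',g)+2e_{k-1}
&&=(T\hat V_{k-1})(s,g)+2e_{k-1}\le\hat V_k(s,g)+e_k.\label{eq:upper}
\end{alignat}
In each line, the first step is the induction hypothesis for the two halves. The second is the definition of $T$, whose minimum $m'$ attains. The third is \eqref{eq:error}. This proves the claim.

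Now use \eqref{eq:value} to choose $\tau$ with $c_\tau=V_k(s,g)$. Since $c_\tau\le c_\gamma$, the claim gives (b). Comparing \eqref{eq:lower} and \eqref{eq:upper} at their common term $(T\hat V_{k-1})(s,g)$ gives $c_\gamma\le c_\tau+4e_{k-1}$, which is (c) for $k\ge1$. For $k=0$ we have $\gamma=\tau$. Finally, the sequence $c,Tc,T^2c,\dots$ satisfies \eqref{eq:error} with $\epsilon=0$ for every $D$. Applying (b) to it gives $V_k=T^kc$, and hence (a).
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Keep $e_k$ as above, fix a state $z$, and put $L=2e_{D-1}=2(N-1)\epsilon$. Let $c(s,g)=L$ if exactly one of $s,g$ equals $z$, and $c(s,g)=0$ otherwise. This cost obeys the triangle inequality, so $V^*=c$. Define
\[
\hat V_k(z,z)=e_k,\qquad \hat V_k(s,g)=c(s,g)-e_k\quad\text{for }(s,g)\ne(z,z).
\]
Then $\|\hat V_0-c\|_\infty=\epsilon$ and $\|\hat V_D-V^*\|_\infty=(2N-1)\epsilon$. We check the remaining conditions in \eqref{eq:error}, for $1\le k\le D$.

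Let $(s,g)\ne(z,z)$. Since $\hat V_{k-1}\ge c-e_{k-1}$, every candidate in $(T\hat V_{k-1})(s,g)$ is at least $c(s,g)-2e_{k-1}$. A midpoint in $\{s,g\}\setminus\{z\}$ attains this value. Hence $(T\hat V_{k-1})(s,g)=\hat V_k(s,g)+\epsilon$.

For the pair $(z,z)$, the midpoint $z$ gives $2e_{k-1}$. Any other midpoint gives $2L-2e_{k-1}\ge2e_{k-1}$, with equality when $k=D$. Hence $(T\hat V_{k-1})(z,z)=\hat V_k(z,z)-\epsilon$, and \eqref{eq:error} holds.

Because of the tie at $k=D$, some greedy depth-$D$ trajectory from $z$ to $z$ has a midpoint other than $z$. It leaves $z$ and returns, so it costs at least $2L=4(N-1)\epsilon$, while $V^*(z,z)=0$. By Theorem~\ref{thm:main}, its cost is exactly $2L$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:seq}}

\begin{proof}
We claim that every $h$-step trajectory $\tau$ from a state $x$ to $g$ costs at least $U_h(x,g)-h\epsilon$, and that it costs at most $U_h(x,g)+h\epsilon$ if it follows the stated rule. For $h=1$ this is the assumption on $U_1$. For $h\ge2$, let $m$ be the state after $x$. By induction,
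\[
c_\tau\ge c(x,m)+U_{h-1}(m,g)-(h-1)\epsilon\ge(BU_{h-1})(x,g)-(h-1)\epsilon\ge U_h(x,g)-h\epsilon.
\]
If $\tau$ follows the rule, then also
\[
c_\tau\le c(x,m)+U_{h-1}(m,g)+(h-1)\epsilon=(BU_{h-1})(x,g)+(h-1)\epsilon\le U_h(x,g)+h\epsilon.
\]
Apply the upper bound to $\gamma$, and the lower bound to a shortest path padded to $N$ steps. This gives $c_\gamma\le U_N(s,g)+N\epsilon\le V^*(s,g)+2N\epsilon$.
\end{proof}

\section{Policy Gradient along a Branch}\label{app:pg}

\textbf{Proof of Theorem~\ref{thm:pg}}

\begin{proof}
If $x$ has law $q_\theta$ and $f$ does not depend on $\theta$, then
\begin{equation}\label{eq:lr}
\nabla_\theta\mathbb{E}[f(x)]=\sum_x f(x)\nabla_\theta q_\theta(x)=\mathbb{E}\big[f(x)\nabla_\theta\log q_\theta(x)\big].
\end{equation}
Points with $q_\theta(x)=0$ contribute nothing, since a non-negative differentiable function has zero gradient wherever it vanishes. For densities, replace the sum by an integral. Each equality in the theorem is an application of \eqref{eq:lr}.

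For the first, take $x=\tau$ and $f(x)=c_\tau$.

For the second, fix a step $I=[t,t+1]$ and write $c_I=c(s_t,s_{t+1})$. The nodes containing $I$ form one branch of the tree. The end states of each such node, and of $I$ itself, are among $s_0$, $s_H$ and the midpoints drawn higher on that branch. Thus $x=(s_0,s_H,(m_v)_{v\supset I})$ determines $c_I$, and has law $\rho_0(s_0,s_H)\prod_{v\supset I}\pi_\theta(m_v\mid s_v,g_v)$. Apply \eqref{eq:lr} and sum over the steps:
\[
\nabla_\theta J(\theta)=\sum_I\nabla_\theta\mathbb{E}[c_I]
=\mathbb{E}\Big[\sum_I\sum_{v\supset I}c_IZ_v\Big]
=\mathbb{E}\Big[\sum_vC_vZ_v\Big].
\]

For the third, take $q_\theta=\pi_\theta(\cdot\mid s_v,g_v)$ and $f=1$. This gives $\mathbb{E}[Z_v\mid s_v,g_v]=0$, so $\mathbb{E}[b_v(s_v,g_v)Z_v]=0$ for every $v$.
\end{proof}

The proof is unchanged if the policy depends on the depth of the node.

\end{document}
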